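# Meta Inverse Constrained Reinforcement Learning Can Learn to Violate: Safety Guarantee and Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether meta inverse constrained reinforcement learning (M-ICRL) learns a constraint that every training expert obeys and that the cost model can express exactly. Learning without task-specific adaptation does. We show that M-ICRL need not: in a two-task linear problem, every near-optimal meta-prior yields policies that violate the constraint almost all the time, because violating it speeds up adaptation. We then determine the worst-case violation for linear models when the inner step size $\alpha$ is small and the proximal weight $\lambda$ is large. It equals $\exp(-\Theta(\Lambda_{\rm lin}))$, where

$$\Lambda_{\rm lin}=\frac{1}{\alpha+\lambda^{-2}}+\frac{\log(e+\alpha^2\lambda)}{\lambda^{-1}+\alpha^2}.$$

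In particular, adapting both the reward and the cost can be less safe than adapting either alone. We extend the upper bound to smooth nonlinear models and to arbitrary new tasks, with no assumption of task similarity. We also give a modified objective that removes the violation for linear models.

## 1 Introduction

Inverse constrained reinforcement learning (ICRL) infers an expert's reward function and constraints from demonstrations. To do so from few demonstrations, Liu & Zhu (2024) propose M-ICRL, which learns two meta-priors from related tasks. The reward prior is adapted by one gradient step, as in MAML (Finn et al., 2017). The cost prior is adapted by a proximal step, as in iMAML (Rajeswaran et al., 2019).

The easiest thing for a cost prior to learn should be a prohibition common to all the tasks. If no expert ever flies into a wall, then raising the cost of the wall improves the likelihood of every expert. However, M-ICRL measures likelihood after adaptation, and adaptation is driven by the gap between the learner's behavior and the expert's. A learner that flies into the wall can have a larger gap and therefore take a larger step. This paper determines how much violation the meta objective accepts in exchange.

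**Related works.** For linear models, Theorem 4 of Liu & Zhu (2024) bounds the cost gap on a new task by the stationarity error plus distances between tasks. That bound is uninformative for dissimilar tasks, even if they share the constraint. Kim et al. (2023) guarantee safety when learning shared constraints with known rewards. Lindner et al. (2024) allow unknown rewards and restrict the learner to the convex hull of the demonstrations. Neither method differentiates through an adaptation step. Lindner et al. also show that unregularized IRL can be unsafe, for a different reason: an unconstrained MDP has a deterministic optimal policy, while a constrained one may not.

In meta-learning, Mishchenko et al. (2023) show that the iMAML objective can be nonconvex for convex losses. Fallah et al. (2020) and Beikmohammadi et al. (2026) quantify the $O(\alpha)$ discrepancy between first-order and exact MAML. An estimate of that kind would give only an $O(\alpha+1/\lambda)$ bound on the violation. Arnold et al. (2021) observe that redundant layers can act as a learned optimizer. In our examples, forbidden actions play a similar role.

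**Contribution statement.** This paper makes three contributions. First, we show that optimal M-ICRL priors can violate a shared constraint with frequency arbitrarily close to one. Second, we prove a safety guarantee that involves no distance between tasks, together with a lower bound that matches its exponent, up to constants, for all small $(\alpha,1/\lambda)$ in the linear case. Third, we give an objective for linear models whose violation vanishes with its gradient for every $\lambda$.

## 2 Problem formulation

This section recalls ICRL and M-ICRL and then defines the violation of a shared constraint.

### 2.1 Single task: ICRL

The tasks share a finite MDP with transition kernel $P$, initial distribution $P_0$, and discount factor $\gamma\in(0,1)$. Action sets may depend on the state. For a policy $\pi$, let $J_f(\pi)=E_\pi\sum_{t\ge0}\gamma^tf(s_t,a_t)$. The normalized occupancy of a set $U$ of state-action pairs is $\mu^\pi(U)=(1-\gamma)J_{1_U}(\pi)$.

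The learner has a reward model $r_\theta$ and a cost model $c_\omega$. For $w=(\theta,\omega)$, its soft Bellman policy is defined by

$$\pi_w(a|s)=e^{Q_w(s,a)-V_w(s)},\qquad Q_w=r_\theta-c_\omega+\gamma PV_w,\qquad V_w(s)=\log\sum_ae^{Q_w(s,a)}.$$

Let $\Psi(w)=E_{s\sim P_0}V_w(s)$. Task $i$ has an expert $\pi_i$, whose negative log-likelihood telescopes:

$$L_i(w)=-E_{\pi_i}\sum_t\gamma^t\log\pi_w(a_t|s_t)=\Psi(w)-J_{r_\theta-c_\omega}(\pi_i).\tag{1}$$

We call the models *linear* if they are linear in their parameters. In that case $\Psi$ is convex and every $L_i$ has Hessian $\nabla^2\Psi$.

### 2.2 Multiple tasks: M-ICRL

Given $m$ tasks, $\alpha\ge0$, and $\lambda>0$, define

$$\eta_i(\theta,\omega)=\arg\min_\eta\Big\{L_i(\theta,\eta)+\frac\lambda2\|\eta-\omega\|^2\Big\},\qquad \ell_i(\theta,\omega)=L_i(\theta,\eta_i(\theta,\omega)),\tag{2}$$

$$\varphi_i=\theta-\alpha\nabla_\theta\ell_i(\theta,\omega),\qquad F_i(w)=\ell_i(\varphi_i,\omega).\tag{3}$$

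M-ICRL minimizes $F=\frac1m\sum_iF_i$. This is problem (2)-(3) of Liu & Zhu (2024), since their lower-level function differs from $L_i$ by a term independent of $\eta$. The adapted parameter of task $i$ is $w_i=(\varphi_i,\eta_i(\varphi_i,\omega))$.

### 2.3 A shared constraint

**Assumption 1.** *The models $r_\theta(s,a)$ and $c_\omega(s,a)$ are $C^4$ in their parameters, and their derivatives of orders one to four have norm at most $M$.*

**Assumption 2.** *There is a forbidden set $U$ with $\mu^{\pi_i}(U)=0$ for all $i$. There is a vector $v$ with $\|v\|\le M$ such that $c_{\omega+zv}=c_\omega+z1_U$ for all $\omega$ and all real $z$.*

Assumption 1 is that of Liu & Zhu without the bound on function values, so it admits linear models. Assumption 2 says that the cost model can express the constraint. The learner need not know $U$ or $v$. Both assumptions are in force throughout. Define

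$$p(w)=\mu^{\pi_w}(U),\qquad \mathcal V(w)=\frac1m\sum_{i=1}^mp(w_i).$$

We call $\mathcal V(w)$ the *violation* of the meta-prior $w$. Soft policies have full support, so the relevant question is whether $\mathcal V$ tends to zero as $F$ is optimized.

Write $\tau=1/\lambda$ and $\kappa=\alpha+\tau$. The constants $C$ and $\kappa_0$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\gamma$ and $M$. The value of $C$ may change between occurrences, and $\kappa_0>0$ is sufficiently small. The minimizer in (2) is unique if the models are linear or $\kappa\le\kappa_0$.

Let $\bar v=(1-\gamma)(0,v)$. Differentiating (1), using Lemma 3 in Appendix A.1, gives

$$\bar v^\top\nabla L_i(w)=-p(w).\tag{4}$$

Averaging (4) gives the following form of classical feature matching (Ziebart et al., 2008).

**Proposition 1.** *For any parameters $w^1,\dots,w^m$, we have $\frac1m\sum_ip(w^i)\le M\|\frac1m\sum_i\nabla L_i(w^i)\|$.*

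Thus maximizing the likelihood of one task, or of all tasks pooled, learns the constraint. Any failure of M-ICRL comes from differentiating through the adaptation.

## 3 The hyper-gradient along the constraint

This section derives the analogue of (4) for M-ICRL and explains how we control it.

### 3.1 Challenges of bounding the violation

For a function $q$ of the parameters, define

$$(\mathcal P_iq)(\theta,\omega)=\big[q-\tau\nabla_\omega\ell_i(\theta,\omega)^\top\nabla_\omega q\big]\ \text{ evaluated at }(\theta,\eta_i(\theta,\omega)),$$

$$\Gamma_i[q]=(\mathcal P_iq)(\varphi_i,\omega)-\alpha\nabla_\theta\ell_i(\varphi_i,\omega)^\top\nabla_\theta(\mathcal P_iq)(\theta,\omega).\tag{5}$$

**Lemma 1.** *Suppose the models are linear or $\kappa\le\kappa_0$. (i) If $q$ has bounded derivatives of orders one to four and $L_i$ is replaced by $L_i+sq$, then the derivative of $F_i(w)$ at $s=0$ is $\Gamma_i[q]$. (ii) We have $\bar v^\top\nabla F_i(w)=-\Gamma_i[p]$.*

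Two difficulties arise. (i) Unlike $p$, the quantity $\Gamma_i[p]$ can be negative, in which case the hyper-gradient lowers the cost of $U$. (ii) The extra terms in (5) are $O(\kappa)$, but need not be small relative to $p$. The logarithmic derivatives of the probability of a path can grow linearly with its length.

### 3.2 Main idea to solve the challenges

The functional $\Gamma_i$ is linear, so we analyze one violating path at a time. We also replace $\bar v$ by a corrected direction $\bar v-R\nabla p(w)$. A single matrix $R$ works for all tasks and for all paths up to a length of order

$$\Lambda=\frac1{\alpha+\tau^2}+\frac1{\tau+\alpha^2},\qquad\text{or, for linear models,}\qquad\Lambda_{\rm lin}=\frac1{\alpha+\tau^2}+\frac{\log(e+\alpha^2/\tau)}{\tau+\alpha^2}.$$

**Lemma 2.** *Let $\kappa\le\kappa_0$ and fix $w$. There are a number $h\ge\Lambda/C$ and a matrix $R$ with $\|R\|\le1$ such that*

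$$\Gamma_i[q]+\nabla F_i(w)^\top R\,\nabla q(w)\ge\tfrac18\,q(w_i)\tag{6}$$

*for every task $i$ and every $C^2$ function $q=e^\psi$ with $\|\nabla\psi\|\le h$ and $\|\nabla^2\psi\|\le h$ everywhere. For linear models, one can take $h\ge\Lambda_{\rm lin}/C$.*

## 4 Theoretical analysis

We first treat weak regularization. We then give upper and lower bounds for small $\alpha$ and large $\lambda$, the regime in which Liu & Zhu analyze their algorithm.

Both of our examples have deterministic dynamics and deterministic experts, so a single demonstration makes the empirical losses equal to the population losses. Each expert is optimal for a constrained MDP whose reward and cost belong to the model class. Hence neither sampling error nor misspecification causes the violation.

### 4.1 Violation under weak regularization

**Theorem 1.** *(i) Let $\lambda(1-\gamma)\le1/5$. There is a linear instance with $M=6$, one state, two tasks, and three cost parameters such that, for every $\alpha$ and $w$,*

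$$\mathcal V(w)\ge1-2\lambda(1-\gamma)\big[1+(1-\gamma)(F(w)-\inf F)\big].$$

*(ii) For every linear instance with $\alpha=0$, every $\lambda>0$, and every $w$,*

$$\mathcal V(w)\le M\|\nabla F(w)\|+\frac{M}{1-\gamma}\sqrt{\frac{1-\mathcal V(w)}\lambda}.$$

For example, with $\gamma=0.99$ and $\lambda=1$, fully optimizing the meta-prior produces policies that take a forbidden action at least 98% of the time. Part (ii) shows that the form $1-\Theta(\lambda)$ is the worst possible as $\lambda\to0$, for $\alpha=0$ and fixed $\gamma$.

In the example, violating with probability $p$ lengthens the adaptation step. This gains about $p/(\lambda(1-\gamma))$ in log-likelihood per time step and costs only $\log\frac1{1-p}$.

### 4.2 Safety guarantee

**Theorem 2.** *Let $\kappa\le\kappa_0$. Every meta-prior satisfies*

$$\mathcal V(w)\le C\|\nabla F(w)\|+Ce^{-\Lambda/C}.$$

*The last term can be dropped if no policy can visit $U$ at a time $t$ with $t+1>\Lambda/C$. For linear models, both statements hold with $\Lambda_{\rm lin}$ in place of $\Lambda$.*

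Theorem 2 requires only approximate stationarity. It also gives a safe horizon: if the constraint can be violated only early, then the violation vanishes with the gradient.

### 4.3 Generalization analysis

The population and empirical losses have bounded derivatives. Therefore, adapting to any new task from any number of demonstrations moves the prior by $O(\kappa)$.

**Theorem 3.** *Let $\kappa\le\kappa_0$ and $\|\nabla F(w)\|\le\epsilon$. Every $w'$ with $\|w'-w\|=O(\kappa)$ satisfies*

$$p(w')\le C\big(\epsilon+e^{-\Lambda/C}\big)^{1-C\kappa}.$$

*For linear models, $\Lambda$ can be replaced by $\Lambda_{\rm lin}$.*

No distance between tasks appears. The bound holds even if the new demonstrations violate the constraint.

### 4.4 A matching lower bound

**Theorem 4.** *Let $\alpha\ge0$, $\tau>0$, and $\kappa\le\kappa_0$. There is a linear instance with $M=2$, two tasks, and three parameters, in which $U$ can be visited only at one time $T\le C\Lambda_{\rm lin}$, such that*

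$$F(w)\le\inf F+e^{-C\Lambda_{\rm lin}}\quad\Longrightarrow\quad\mathcal V(w)\ge e^{-C\Lambda_{\rm lin}}.$$

Thus increasing $\lambda$ never eliminates the worst-case violation, and the safe horizon in Theorem 2 has the right order for linear models.

Fix $\gamma$ and $M\ge2$. Let $W(\alpha,\lambda)$ be the supremum of $\limsup_n\mathcal V(w^n)$ over all linear instances and all sequences with $F(w^n)\to\inf F$.

**Corollary 1.** *If $\kappa\le\kappa_0$, then $W(\alpha,\lambda)=\exp(-\Theta(\Lambda_{\rm lin}))$.*

Table 1 lists some special cases. Its first row follows from Theorem 5 below.

*Table 1: Worst-case violation of optimal meta-priors for linear models.*

| Adaptation | Parameters | Violation |
|---|---|---|
| Reward only | $\lambda=\infty$ | $0$ |
| Cost only | $\alpha=0$ | $e^{-\Theta(\lambda^2)}$ |
| Both | $\alpha=1/\lambda$ | $e^{-\Theta(\lambda)}$ |
| Both | $\alpha>0$ fixed, $\lambda\to\infty$ | $\lambda^{-\Theta(1/\alpha^2)}$ |

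## 5 A safe objective

For linear models, two changes remove the violation. We compute the reward step at the unadapted cost, and we keep the proximal term in the upper level:

$$\tilde F(w)=\frac1m\sum_i\min_\eta\Big\{L_i\big(\theta-\alpha\nabla_\theta L_i(w),\eta\big)+\frac\lambda2\|\eta-\omega\|^2\Big\}.$$

The second change is the Moreau envelope formulation of Denevi et al. (2019) and Zhou et al. (2019). Let $\tilde w_i$ be the argument of $L_i$ at the minimum. For $\lambda=\infty$ we set $\eta=\omega$, and then $\tilde F=F$.

**Theorem 5.** *Suppose the models are linear and $\alpha\|\nabla^2\Psi(w)\|\le1/2$. For every $\lambda\in(0,\infty]$, we have $\frac1m\sum_ip(\tilde w_i)\le2M\|\nabla\tilde F(w)\|$.*

On the instance of Theorem 1, this replaces almost certain violation by vanishing violation. Computing $\nabla\tilde F$ requires no inverse Hessian.

## 6 Conclusion and future works

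The M-ICRL objective can reward violating a constraint that every expert obeys. We determined the worst-case size of this effect for linear models and gave an objective that avoids it.

Our lower bounds concern near-optimal priors on constructed instances. They do not determine which stationary point a given run reaches, or how often the effect occurs in practice. For nonlinear models, the upper and lower exponents match when $\alpha^2\lambda=O(1)$ and otherwise differ by the factor $\log(e+\alpha^2\lambda)$. Closing this gap and finding the dependence on $\gamma$ remain open.

## A Appendix

### A.1 Notation and smoothness

We write $\|f\|_{C^k}$ for the largest supremum norm among $f$ and its derivatives of order at most $k$. We write $F[L]$ for the function obtained from a loss $L$ through (2)-(3). The following facts are standard.

**Lemma 3.** *(i) The derivatives of orders one to four of $V_w(s)$, $\log\pi_w(a|s)$, and $L_i$ are $O(1)$. For linear models, this holds for each fixed order. Moreover, $\nabla\Psi(w)=E_{\pi_w}\sum_t\gamma^t\nabla_w(r_\theta-c_\omega)(s_t,a_t)$.*

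*(ii) Let $L$ be any loss whose derivatives of orders one to four are $O(1)$, and let $\kappa\le\kappa_0$. The corresponding $\eta$ and $\ell$ satisfy $\|\eta-\omega\|_{C^3}=O(\tau)$ and $\|\ell-L\|_{C^3}=O(\tau)$, and $\|F[L]-L\|_{C^2}=O(\kappa)$.*

*Proof.* (i) The implicit function theorem shows that $V_w$ is as smooth as the models. Differentiating the Bellman equation $k$ times along a unit direction gives

$$V^{(k)}(s)=\sum_a\pi_w(a|s)\big[(r-c)^{(k)}+\gamma PV^{(k)}\big](s,a)+\mathcal R_k(s).\tag{7}$$

Here $\mathcal R_1=0$ and $\mathcal R_2(s)=\mathrm{Var}_{a\sim\pi_w}Q^{(1)}(s,a)$. In general, $\mathcal R_k$ is a fixed polynomial in the joint moments of $Q^{(1)},\dots,Q^{(k-1)}$. By induction, $\|V^{(k)}\|_\infty\le C+\gamma\|V^{(k)}\|_\infty$. Polarization bounds the mixed derivatives. The gradient formula is the case $k=1$.

(ii) Differentiate $\eta=\omega-\tau\nabla_\omega L(\theta,\eta)$ up to three times, using $\|(I+\tau\nabla^2_{\omega\omega}L)^{-1}\|\le2$. This gives the first bound. By the chain rule, if $f$ has bounded derivatives of orders one to $k+1$ and $\|G\|_{C^k}\le1$, then $\|f\circ(\mathrm{id}+G)-f\|_{C^k}=O(\|G\|_{C^k})$. Apply this to $L$ with $k=3$, and then to $\ell$ with $k=2$. ∎

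### A.2 Proof of Lemma 1

Let $H=\nabla^2_{\omega\omega}L_i$, evaluated at $(\theta,\eta_i)$. The optimality condition of (2) gives

$$\nabla_\omega\ell_i=(I+\tau H)^{-1}\nabla_\omega L_i.\tag{8}$$

(i) A dot denotes the derivative at $s=0$. The same condition gives $\dot\eta_i=-\tau(I+\tau H)^{-1}\nabla_\omega q$. Hence $\dot\ell_i=\mathcal P_iq$ and $\dot\varphi_i=-\alpha\nabla_\theta\mathcal P_iq$. The chain rule gives (5).

(ii) By (8), $\nabla_\omega\ell_i=\nabla_\omega L_i-\tau H\nabla_\omega\ell_i$. By (4), $(1-\gamma)Hv=-\nabla_\omega p$. Therefore $\bar v^\top\nabla\ell_i=-\mathcal P_ip$ identically. Differentiating (3) along $\bar v$ gives the claim. ∎

### A.3 Proof of Lemma 2

Rescale $q$ so that $\psi(w)=0$. Let $\Pi$ be the projection onto the $\theta$ coordinates. Put

$$(y,x)=\nabla\ell_i(\varphi_i,\omega),\qquad X=-\tau x^\top\nabla_\omega\psi(w),\qquad Y=-\alpha y^\top\nabla_\theta\psi(w),$$

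and $\hat w=(\theta,\eta_i(\theta,\omega))$. By Lemma 3, both $\nabla L_i$ and $\nabla\ell_i$ equal $(y,x)+O(\kappa)$ within distance $O(\kappa)$ of $w$. Hence

$$\hat w-w=(0,-\tau x)+O(\tau\kappa),\qquad w_i-w=(-\alpha y,-\tau x)+O(\kappa^2).$$

Taylor's theorem gives

$$\psi(\hat w)=X+O(\tau\kappa h),\qquad\psi(w_i)=X+Y+O(\kappa^2h).\tag{9}$$

Write $\mathcal P_iq=e^{\psi(\theta,\eta_i)}\chi$, where $\chi=1-\tau\nabla_\omega\ell_i^\top\nabla_\omega\psi(\theta,\eta_i)$. At both $(\theta,\omega)$ and $(\varphi_i,\omega)$, we have $\chi=1+X+O(\tau\kappa h)$. At $w$, we have $\nabla_\theta\chi=O(\tau h)$, and the total $\theta$-gradient of $\psi(\theta,\eta_i)$ is $\nabla_\theta\psi(w)+O(\tau h)$. Therefore

$$\begin{aligned}\Gamma_i[q]={}&q(w_i)\big(1+X+O(\tau\kappa h)\big)\\&+q(\hat w)\Big[\big(1+X+O(\tau\kappa h)\big)\big(Y+O(\alpha\tau h)\big)+O(\alpha\tau h)\Big].\end{aligned}\tag{10}$$

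The chain rule also gives

$$\nabla F_i(w)^\top=(y,x)^\top\big(I-\alpha\Pi\nabla^2\ell_i(w)\big).\tag{11}$$

Let $\mathcal A$ be the left side of (6), and let $\delta>0$ be a small constant. No implied constant below depends on $\delta$. We prove (6) for three choices of $h$. Taking the largest applicable choice proves the lemma.

**Choice 1: $h=\delta/(\alpha+\tau^2)$.** Take $R=\tau(I-\Pi)$. Here $Y$ and $\kappa^2h$ are $O(\delta)$. By (11), $\nabla F_i^\top R\nabla q=-X+O(\delta)$. With $Z=1+e^X(1+|X|)$, equations (9)-(10) give

$$\mathcal A=e^X(1+X)-X+O(\delta)Z.$$

We claim that $e^X(1+X)-X\ge Z/4$. For $X\ge0$, this follows from $e^X(1+X)\ge1+2X$. For $X\le0$, we have $Z\le2$, and the left side equals $e^X+(1-e^X)|X|$. This is at least $1/2$, because either $e^X\ge1/2$ or $|X|\ge1/2$. Thus, for small $\delta$, we get $\mathcal A\ge e^X/5\ge q(w_i)/8$.

**Choices 2 and 3.** By (9) and $X=O(\tau h)$, there is a constant $C_1$ such that $q(w_i)\ge4\rho e^Y$, where

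$$\rho=\tfrac14\exp\big(-C_1(\tau+\alpha^2)h\big).$$

For general models, take

$$h=\frac\delta{\tau+\alpha^2},\qquad R=(1+\rho)\alpha\Pi,\qquad\beta=\delta.$$

For linear models, take

$$h=\frac{\delta\log(e+\alpha^2\lambda)}{\tau+\alpha^2},\qquad R=(1+\rho)\alpha\big(I-\alpha\Pi\nabla^2\Psi(w)\big)^{-1}\Pi,\qquad\beta=\tau h.$$

In both cases $\tau h\le\beta$ and $\beta/\rho=O(\delta)$. In the linear case, the latter holds for $C_1\delta\le1/2$ because

$$\frac\beta\rho=4\delta\,\frac{(e+\alpha^2\lambda)^{C_1\delta}\log(e+\alpha^2\lambda)}{1+\alpha^2\lambda}.$$

In both cases, (11) gives $\nabla F_i^\top R\nabla q=-(1+\rho)Y+O(\beta)$. Indeed, the error is $O(\alpha^2h)$ for general models. For linear models it is $O(\alpha^2\tau h)$, since $\nabla^2\ell_i(w)=\nabla^2\Psi(w)+O(\tau)$.

Combining this with (9)-(10), we obtain

$$\mathcal A\ge\tfrac12q(w_i)-\rho Y-C\beta(1+|Y|)\ge\tfrac14q(w_i)+\rho(e^Y-Y)-C\beta(1+|Y|).$$

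Since $e^Y-Y\ge\max\{1,|Y|\}$, this is at least $q(w_i)/4$ for small $\delta$.

In every choice, $\|R\|=O(\kappa)$ and $R$ depends on neither $i$ nor $q$. ∎

### A.4 Proof of Theorem 1

**The instance.** Let $N=1/(\lambda(1-\gamma))\ge5$ and $d=\lceil20N^2\rceil$. There is one state. An action is a triple $(\sigma,f,\xi)\in\{\pm1\}\times\{0,1\}\times\{\pm1\}^d$, and $U=\{f=1\}$. With $\bar\xi=\frac1d\sum_j\xi_j$, set

$$r_\theta=0,\qquad c_\omega=-\omega^\top\phi,\qquad\phi=\big((5-4f)\sigma,\ \bar\xi-f\sigma,\ f\big).$$

The two experts always play $(\pm1,0,\pm\mathbf1)$. Each is the only feasible policy for the cost $c_{(\pm1,\pm1,0)}$ and the budget $-6/(1-\gamma)$. The assumptions hold with $v=(0,0,-1)$, and the reward step has no effect.

Let $\eta^\pm$ be the adapted cost parameters, and let $P_\pm$ and $E_\pm$ refer to their policies. Under these policies the $\xi_j$ are independent of each other and of $(\sigma,f)$, with mean $\tanh(\eta_2^\pm/d)$. Hence

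$$(1-\gamma)F_\pm=-\log P_\pm(\sigma=\pm1,f=0)+d\log\big(2\cosh(\eta_2^\pm/d)\big)\mp\eta_2^\pm.\tag{12}$$

The optimality condition of (2) is $\eta^\pm=\omega+N[(\pm5,\pm1,0)-E_\pm\phi]$. In particular,

$$\eta_2^\pm+N\tanh(\eta_2^\pm/d)=\omega_2+N\big(\pm1+E_\pm[f\sigma]\big).\tag{13}$$

**A lower bound for every prior.** Since $\tanh$ is increasing, (13) implies $(\eta_2^+-\eta_2^-)/2\le N(1+\mathcal V)$. Put $K=d\log2-2N+\log N$ and $Z=N(1-\mathcal V)$. By (12) and Jensen's inequality,

$$\begin{aligned}(1-\gamma)F&\ge-\log(1-\mathcal V)+d\log2-N(1+\mathcal V)\\&=K+Z-\log Z\ \ge\ K+Z/2+0.3.\end{aligned}\tag{14}$$

**A good prior.** Take $\omega=(0,0,\omega_3)$. The two tasks are then mirror images, so it suffices to consider task $+$. Since $\eta^+-\omega$ is bounded, $P_+(f=1)$ tends to $0$ and $1$ as $\omega_3$ tends to $-\infty$ and $+\infty$. By continuity, choose $\omega_3$ with $P_+(f=1)=1-1/N$.

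The optimality condition gives $\eta_1^+\ge4N-5$, and (13) gives $0\le\eta_2^+\le2N$. The coefficient of $\sigma$ in the logit is $5\eta_1^+$ when $f=0$ and $\eta_1^+-\eta_2^+$ when $f=1$. Both are at least $N$, so $P_+(\sigma=1|f)\ge1/(1+e^{-2N})$. Consequently,

$$-\log P_+(\sigma=1,f=0)\le\log N+e^{-2N},\qquad\eta_2^+\ge2N-1-2Ne^{-2N}-\frac{2N^2}d.$$

Also, $d\log\cosh(\eta_2^+/d)\le2N^2/d$. Substituting in (12) gives $(1-\gamma)\inf F\le K+1.3$. Together with (14), this yields $Z\le2[1+(1-\gamma)(F-\inf F)]$, which is part (i).

**Part (ii).** Fix a parameter and its policy, and let $H=\nabla^2_{\omega\omega}\Psi$. Let $Q^f$ and $V^f$ be the ordinary value functions of this policy for the reward $f=1-1_U$. Equation (7) with $k=2$ gives

$$v^\top Hv=E\sum_t\gamma^t\big[Q^f(s_t,a_t)^2-V^f(s_t)^2\big].$$

By convexity, $(Q^f)^2=(f+\gamma PV^f)^2\le f/(1-\gamma)+\gamma P(V^f)^2$. The sum therefore telescopes, and $(1-\gamma)^2v^\top Hv\le1-p$.

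For $\alpha=0$, Lemma 1 and (8) give, with $H$ and $\nabla_\omega L_i$ evaluated at $w_i$,

$$p(w_i)=-\bar v^\top\nabla F_i-(1-\gamma)\tau\,v^\top H(I+\tau H)^{-1}\nabla_\omega L_i.$$

We have $\|\tau H^{1/2}(I+\tau H)^{-1}\|\le\sqrt\tau/2$ and $\|\nabla_\omega L_i\|\le2M/(1-\gamma)$. The last term is thus at most $\frac M{1-\gamma}\sqrt{\tau(1-p(w_i))}$ in absolute value. Average over $i$ and apply Jensen's inequality. ∎

### A.5 Proof of Theorem 2

Write $p=(1-\gamma)\sum_t\gamma^tp_t$, where $p_t(w)$ is the probability that $(s_t,a_t)\in U$ under $\pi_w$. Each $p_t$ is a finite sum of path probabilities $e^\psi$, where $\psi$ is a constant plus $\sum_{j\le t}\log\pi_w(a_j|s_j)$. By Lemma 3,

$$\|\nabla\psi\|\le C_0(t+1),\qquad\|\nabla^2\psi\|\le C_0(t+1).\tag{15}$$

In particular, $\|p_t\|_{C^2}\le C(t+1)^2$, so the series may be differentiated twice term by term.

Let $\mathcal A_i[q]$ be the left side of (6), which is linear in $q$. If $C_0(t+1)\le h$, summing (6) over paths gives $\mathcal A_i[p_t]\ge p_t(w_i)/8$. For every other $t$, we have $|\mathcal A_i[p_t]|\le C(t+1)^2$.

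Set $u=\bar v-R\nabla p(w)$. This vector does not depend on $i$, and $\|u\|\le C$. Lemma 1 gives

$$-u^\top\nabla F_i(w)=\mathcal A_i[p]\ge\frac18p(w_i)-C\sum_{t+1>h/C_0}\gamma^t(t+1)^2.$$

The last sum is at most $Ce^{-h/C}$. It can be omitted if $p_t\equiv0$ for all these $t$. Averaging over $i$ proves the theorem. ∎

### A.6 Proof of Theorem 3

Choose $i$ with $p(w_i)\le\mathcal V(w)$. Since $\|w'-w_i\|=O(\kappa)$, (15) gives $p_t(w')\le e^{C_2\kappa(t+1)}p_t(w_i)$. Let $\beta=2C_2\kappa/\log(1/\gamma)$, which is less than one for small $\kappa_0$. Hölder's inequality and $p_t\le1$ give

$$p(w')\le\Big[(1-\gamma)\sum_t\gamma^t\gamma^{-(t+1)/2}\Big]^\beta p(w_i)^{1-\beta}\le C\,\mathcal V(w)^{1-\beta}.$$

Now apply Theorem 2. ∎

### A.7 Proof of Theorem 4

The instance is a combination lock, a standard construction in reinforcement learning (Koenig & Simmons, 1993). We compare it with the problem in which the forbidden actions are deleted. We show that some prior beats the optimum of that problem by a definite margin, and that a prior with very small violation cannot.

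**The instance.** Let $T$ be even and $g=1/(1-\gamma)$. The states are $0,\dots,T$ and $\bot$, and the initial state is $0$. Every state has four ordinary actions $(a^r,a^c)\in\{\pm1\}^2$. State $T$ also has a forbidden copy of each action, and these copies form $U$.

Fix a code $a_0^*,\dots,a_{T-1}^*\in\{\pm1\}^2$. For $j<T$, action $a_j^*$ leads from $j$ to $j+1$. All other transitions lead to $\bot$. The cost parameter is $\omega=(\omega_1,z)$, and

$$r_\theta=\theta a^r,\qquad c_\omega=-\omega_1a^c+z1_U.$$

The two experts always play the ordinary actions $\pm(1,1)$. They are optimal for $(\theta,\omega_1,z)=(\pm1,\pm1,1)$ with budget $-g$.

Write $u=(\theta,\omega_1)$. With the forbidden actions deleted, the soft value and the losses are

$$\Psi_0(u)=g\log(4\cosh\theta\cosh\omega_1),\qquad L_\pm^0=\Psi_0\mp g(\theta+\omega_1).$$

The actual losses are $L_\pm=L_\pm^0+D$, where $D=\Psi-\Psi_0$.

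Let $F^0=\frac12\sum_\pm F[L^0_\pm]$, which is an even function of $u$. By Lemma 3, $\|F^0-\Psi_0\|_{C^2}=O(\kappa)$. Hence $F^0$ is convex on the unit disk and exceeds $F^0(0)$ outside it. Therefore $F^0$ is minimized at $u=0$.

**Step 1: choosing the code.** Let $(n,k)=\sum_ja_j^*$, which can be any pair of even integers in $[-T,T]$. With the forbidden actions deleted, the probability of reaching state $T$ is

$$q(u)=e^{n\theta+k\omega_1}(4\cosh\theta\cosh\omega_1)^{-T}.$$

Let $\bar\Gamma$ be the average of (5) for this $q$ over the two losses $L^0_\pm$, at $u=0$. We show that some code with $T\le C\Lambda_{\rm lin}$ satisfies

$$\bar\Gamma\le-e^{-CT}.\tag{16}$$

At $u=0$ the adapted parameters are $\pm(\varphi,\eta)$, where $\varphi=\alpha g$ and $\eta=\tau g(1-\tanh\eta)$. In (5), the coefficients $-\alpha\nabla_\theta\ell$ and $-\tau\nabla_{\omega_1}\ell$ equal $\pm\varphi'$ and $\pm\eta'$, where

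$$\varphi'=\varphi(1-\tanh\varphi),\qquad\eta'=\frac{\eta}{1+\tau g/\cosh^2\eta}.$$

Thus $\varphi,\varphi'=\Theta(\alpha)$ and $\eta,\eta'=\Theta(\tau)$. Put $B=T\eta'\tanh\eta=\Theta(T\tau^2)$. Direct substitution gives $\bar\Gamma=\frac12(4\cosh\eta)^{-T}S$, where

$$S=\sum_\pm e^{\pm k\eta}\,(1-B\pm k\eta')\,\big(e^{\pm n\varphi}(\cosh\varphi)^{-T}\pm n\varphi'\big).$$

It suffices to obtain $S\le-e^{-T}$. In each of the following codes, $K$ is a sufficiently large constant and $T$ is rounded up to an even integer.

*(a) Take $T=K/\tau^2$ and $n=k=0$.* Then $B\ge2$, so $S\le-2(\cosh\varphi)^{-T}\le-e^{-T}$.

*(b) For $\alpha>0$, take $T=K(1/\alpha+1/\tau)$, $n=-T$, and $k=T$.* Then $T\varphi'\ge2$ and $T\eta'\ge2$. In the $+$ term, the first two factors are at least $1$ and the third is at most $-1$. In the $-$ term, only the second factor is negative. Hence $S\le-1$.

*(c) For $\tau\le\alpha^2$, take $T=K\alpha^{-2}\log(e+\alpha^2\lambda)$, $n=-2\lceil1/\alpha\rceil$, and $k=T$.* If $T\tau>1$, use code (b) instead, whose length is $O(1/\tau)=O(T)$. Otherwise, $k\eta$ and $|n|\varphi$ are $O(1)$, $B\le1$, and $|n|\varphi'\ge1/C$, with constants independent of $K$. Therefore

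$$\begin{aligned}S&\le C(\cosh\varphi)^{-T}-2|n|\varphi'\big[(1-B)\sinh(k\eta)+k\eta'\cosh(k\eta)\big]\\&\le Ce^{-\alpha^2T/C}-T\tau/C\ \le\ \frac{C-K/C}{\alpha^2\lambda}\ \le\ -\frac1{\alpha^2\lambda}\ \le\ -e^{-T}.\end{aligned}$$

Use (a) if $\alpha\le\tau^2$, use (c) if $\tau\le\alpha^2$, and use (b) otherwise. In each case $T=O(\Lambda_{\rm lin})$, which proves (16).

**Step 2: perturbation estimates.** Fix $w$, and let $\mathcal B$ be the ball of radius $1/2$ around it. For $s\in[0,1]$, let $f(s)=F[L_\pm^0+sD](w)$. These losses are convex combinations of $L^0_\pm$ and $L_\pm$, so Lemma 3 applies uniformly in $s$ and $T$.

By the computation in Lemma 1(i), $f'(s)$ is the functional (5) applied to $D$. It is linear in $D$, $\nabla D$, and $\nabla^2D$ at two points of $\mathcal B$. Its coefficients are bounded smooth expressions in the first three derivatives of the loss at these points. As $s$ varies, the points and the coefficients change at rate $O(\|D\|_{C^3(\mathcal B)})$. Hence

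$$|f'(s)|\le C\|D\|_{C^2(\mathcal B)},\qquad|f''(s)|\le C\|D\|_{C^3(\mathcal B)}^2.\tag{17}$$

**Step 3: some violation is strictly profitable.** Let $\Phi(u,b)$ be the soft value when the forbidden actions are deleted and a bonus $b$ is paid in state $T$. Summing over the duplicated actions gives

$$\Psi(u,z)=\Phi\big(u,\log(1+e^{-z})\big).$$

By Lemma 3, $\Phi$ has bounded derivatives of each fixed order, and $\partial_b\Phi(u,0)=\gamma^Tq(u)$. Consider $w=(0,0,z)$ with $z\ge1$. Taylor's theorem in $b$ shows that, in $C^3(\mathcal B)$, both $D=O(e^{-z})$ and $D=\gamma^Te^{-z}q+O(e^{-2z})$.

The losses $L_\pm^0$ do not depend on $z$, so the factor $e^{-z}$ passes through (5). Thus (17) gives

$$F(0,0,z)=F^0(0)+\gamma^Te^{-z}\bar\Gamma+O(e^{-2z}).$$

Take $z$ to be a sufficiently large constant times $T$. By (16),

$$\inf F\le F^0(0)-\Delta,\qquad\Delta=e^{-CT}.\tag{18}$$

**Step 4: a very small violation cannot earn this profit.** For any $w$, put $D_j=V_w(j)-\Psi_0(u)\ge0$, so that $D=D_0$ and $D_\bot=0$. For $j<T$, let $j_a$ be the successor of $j$ under action $a$. The Bellman equation gives

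$$e^{-D_j}=\sum_a\pi_w(a|j)e^{-\gamma D_{j_a}}\ge\sum_a\pi_w(a|j)e^{-D_{j_a}}.$$

Moreover, $e^{-D_T}=1/(1+e^{-z})$ is the probability of an ordinary action in state $T$. Backward induction gives $e^{-D}\ge1-p_T$, that is, $0\le D\le-\log(1-p_T)$.

Some task has $(1-\gamma)\gamma^Tp_T(w_i)\le\mathcal V(w)$. By (15), it follows that $p_T\le\nu:=e^{CT}\mathcal V(w)$ on the unit ball around $w$.

Suppose $\nu\le1/8$. Then $|D|\le2\nu$ on that ball. The third derivatives of $D$ are bounded, so central differences with step $\nu^{1/3}$ give $\|D\|_{C^2(\mathcal B)}\le C\nu^{1/3}$. By (17),

$$F(w)\ge F^0(u)-C\nu^{1/3}\ge F^0(0)-C\nu^{1/3}.$$

If $F(w)\le\inf F+\Delta/2$, comparison with (18) shows that $\nu\ge\min\{1/8,(\Delta/2C)^3\}$. Hence $\mathcal V(w)\ge e^{-CT}$. Since $T\le C\Lambda_{\rm lin}$, the theorem follows. ∎

### A.8 Proof of Corollary 1

The lower bound is Theorem 4. For the upper bound, $F$ is nonnegative and has a bounded Hessian by Lemma 3. Hence $\|\nabla F\|^2\le C(F-\inf F)$, and the gradient vanishes along every minimizing sequence. Theorem 2 gives $W\le Ce^{-\Lambda_{\rm lin}/C}$. Since $\Lambda_{\rm lin}\ge1/\kappa_0$, the prefactor can be absorbed into the exponent. ∎

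### A.9 Proof of Theorem 5

By the envelope theorem, the gradient of $(\theta',\omega)\mapsto\min_\eta\{L_i(\theta',\eta)+\frac\lambda2\|\eta-\omega\|^2\}$ is $(\nabla_\theta L_i,\lambda(\omega-\eta))$ at the minimizer. By optimality of $\eta$, this equals $\nabla L_i$ at the minimizer. The same conclusion is immediate for $\lambda=\infty$.

For linear models, the map $w\mapsto w-\alpha\Pi\nabla L_i(w)$ has Jacobian $I-\alpha\Pi\nabla^2\Psi(w)$, which does not depend on $i$. Therefore

$$\nabla\tilde F(w)=\big(I-\alpha\nabla^2\Psi(w)\Pi\big)\,\frac1m\sum_i\nabla L_i(\tilde w_i).$$

The matrix has an inverse of norm at most $2$, and Proposition 1 completes the proof. ∎
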